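# Fair Rate Allocation over A Multi-Antenna Gaussian Multi-Access Channel with Box Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fair rate allocation with box constraints in a single-antenna Gaussian multi-access channel takes quadratic time, because the most violated capacity constraint can be found by sorting. With several receive antennas this sorting rule fails, and the fastest published approach that we know of, the cutting-plane method, is cubic in the number $n$ of users. This paper restores the quadratic bound, up to logarithmic factors, with polynomial dependence on the number $d$ of receive antennas. For single-antenna users with fixed powers and arbitrary channel vectors, a randomized algorithm returns a feasible allocation within $\varepsilon$ of the weighted $\theta$-fair allocation in every coordinate. It uses $\widetilde{\mathcal O}(n^2d^2)$ real arithmetic operations, with polylogarithmic dependence on $1/\varepsilon$ and on the signal to noise ratio. The algorithm extends to finitely many fading states or subcarriers, and to multi-antenna users with fixed covariances. It rests on a smooth parametrization of the capacity region whose Jacobian is a slowly varying graph Laplacian.**

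## I. Introduction

Consider a base station with $d$ antennas and a set $E$ of $n$ users. The channel consists of finitely many *blocks* (subcarriers or fading states), and block $k$ has weight $\gamma_k\in(0,1]$. There are $m$ *streams* in total. A stream $s$ lies in one block, belongs to one user $j(s)$, and arrives along a nonzero vector $h_s\in\mathbb C^d$, with the noise normalized to the identity. Every user has at least one stream. A fixed transmit covariance of rank $t$ in a block is represented by at most $t$ streams. The capacity region is

$$\Omega=\{x\in\mathbb R_+^E: x(S)\le r(S),\ \forall S\subseteq E\},$$

$$r(S)=\sum_k\gamma_k\ln\det\Big(I+\sum_{s\text{ in }k,\ j(s)\in S}h_sh_s^*\Big).\tag{1}$$

For one block and single-antenna users, $m=n$.

Let $a\in\Omega$, and let $b\ge a$ be a positive vector. User $j$ has the weighted $\theta$-fair utility $f_j$, defined by $f_j'(t)=w_jt^{-\theta}$ with $w_j,\theta>0$. The problem **Fair Rate Allocation (FRA)** asks for the maximizer $x^*$ of $\sum_jf_j(x_j)$ over

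$$\Omega'=\{x\in\Omega:a\le x\le b\}.$$

For one block and $d=1$, the rank $r$ is generalized symmetric, and Wan, Wang, Yuan, Zhang and Mao [18] solve **FRA** exactly in $\mathcal O(n^2)$ time. Their algorithm uses the fact that a minimizer of $r(S)-u(S)$ is a prefix of a sorted list. With several antennas, the interference between two users depends on their directions and on which other users are undecoded, and the sorting rule is lost.

Fairness over polymatroidal capacity regions was studied in [11], and utility maximization over fading channels in [12]. The general tool for such regions is the decomposing method [4]. Combined with the submodular minimization algorithm of [10], it takes $\widetilde{\mathcal O}(n^5)$ operations, apart from rank evaluations. If accuracy $\varepsilon$ suffices, it is faster to apply a cutting-plane method [8], [10] to the Lagrangian dual. This takes $\widetilde{\mathcal O}(n)$ greedy computations and $\widetilde{\mathcal O}(n^3)$ further operations. The flow-based method of [1] is faster when every block has few users, but its cost grows at least as the fourth power of that number.

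The main result of this paper removes the cubic term. Put

$$p_j=\sum_{s:j(s)=j}\|h_s\|^2,\qquad P=\max\{1,p(E)\},\qquad \omega=\Big(\frac{\max_jw_j}{\min_jw_j}\Big)^{1/\theta}.$$

**Theorem 1.1:** For any $\varepsilon,\eta\in(0,1)$, a randomized algorithm computes in $\widetilde{\mathcal O}(nmd^2)$ time a vector $x$ which, with probability at least $1-\eta$, lies in $\Omega'$ and satisfies
$$x_j^*-\varepsilon\le x_j\le x_j^*,\qquad\forall j\in E.$$

Time counts exact real operations, including square roots, exponentials and logarithms. The notation $\widetilde{\mathcal O}$ hides a fixed power of $\ln(2mP\omega/(\varepsilon\eta))$, and nothing that depends on $d$. The channel vectors need not be generic or well conditioned. The bound improves on the cutting-plane bound when $md^2$ is polynomially smaller than $n^2$, by a factor of up to $n$. Unlike the algorithm of [18], ours is neither exact nor strongly polynomial.

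The proof replaces decoding orders by $n$ real numbers. Each user spreads its power along a line according to the logistic density, shifted by a personal offset, and the receiver decodes along the line. The resulting rate vector is the gradient of a convex function of the offsets. Its Hessian is a graph Laplacian, which changes by only a constant factor when each offset moves by a constant. Moreover, any wide gap among the offsets marks an almost tight capacity constraint. Offsets of size $\widetilde{\mathcal O}(n)$ therefore suffice, and so do $\widetilde{\mathcal O}(n)$ Newton steps. Each step takes time nearly linear in $m$.

Several ingredients come from earlier work. Rate splitting is due to [13], and splitting into many thin layers was studied in [2]. The box-constrained Newton method is from [3]. The closest technical precedent is [7], which applies that method, with Hessian stability and implicit sparsification, to the log-determinant objective of radial isotropic position. Our sparsifier follows [9], [14]. The gap argument is a smooth analogue of the gaps in distance labels used in [6], and bisection on a parameter follows [5], [15]. The contribution here is the potential for the capacity region, its stability and gap properties, and the resulting algorithm.

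We write $x(S)=\sum_{j\in S}x_j$, and $\vee,\wedge$ for maximum and minimum. A set is a *$\delta$-minimizer* of a set function if its value exceeds the minimum by at most $\delta$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $A\approx_c B$ means $c^{-1}B\preceq A\preceq cB$. The *Laplacian* with weights $c_{ij}\ge0$ is $\sum_{i<j}c_{ij}e_{ij}e_{ij}^T$, where $e_{ij}$ is the difference of the $i$-th and $j$-th unit vectors.

## II. Preliminaries

### A. The Rank Function And Its Minors

We allow each block a noise covariance $N_k\succeq I$, given by its inverse. For $z\in[0,1]^E$, define

$$M_k(z)=N_k+\sum_{s\text{ in }k}z_{j(s)}h_sh_s^*,\qquad W_k(z)=M_k(z)^{-1},$$

$$\bar r(z)=\sum_k\gamma_k\big(\ln\det M_k(z)-\ln\det N_k\big),\qquad r(S)=\bar r(\mathbf 1_S).$$

Equation (1) is the case $N_k=I$. The larger class is closed under restriction and contraction: contracting a set $A$ replaces $N_k$ by $M_k(\mathbf 1_A)$. We have

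$$\partial_j\bar r(z)=\sum_k\gamma_k\sum_{s\text{ in }k,\ j(s)=j}h_s^*W_k(z)h_s\in(0,p_j].\tag{2}$$

This derivative is non-increasing in every coordinate of $z$. Hence $r$ is strictly increasing and submodular, and $r(E)\le P$.

A vector $x\in\Omega$ is a *subbase*. A set $S$ is *tight* for $x$ if $x(S)=r(S)$, and $x$ is a *base* if $E$ is tight. The tight sets of a subbase are closed under union [4].

### B. Numerical Tools

We use four known results. The first three are randomized. Their failure probability can be made at most $\eta$ at the cost of factors polylogarithmic in $1/\eta$. In (T1) and (T2), $A$ is an $n\times n$ Laplacian plus a positive diagonal matrix, with $N$ nonzero entries.

**(T1) Box oracle** [3, Section 5]. There is $\kappa=\mathcal O(\ln 2n)$, with $\kappa\ge1$, for which the following holds. Let $Q(v)=g^Tv+v^TAv$ and $\rho>0$. In $\widetilde{\mathcal O}(N)$ time one can find $v$ with
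$$\|v\|_\infty\le\kappa\rho,\qquad Q(v)\le\tfrac12\min_{\|v'\|_\infty\le\rho}Q(v').$$

**(T2) Resistance embedding** [14]. One can find points $\zeta_j$, $j\in E$, of dimension $\mathcal O(\ln(2n/\eta))$ such that every $\|\zeta_i-\zeta_j\|^2$ is within a factor $2$ of $e_{ij}^TA^{-1}e_{ij}$. The time is $\widetilde{\mathcal O}(N)$, with polylogarithmic dependence on the condition number of $A$.

**(T3) Sampling** [14], [17]. Let $L$ be the Laplacian of a multigraph with edge weights $c_e$, and let $\lambda>0$. Suppose that each edge $e=ij$ has a score $\tau_e\ge c_e\,e_{ij}^T(L+\lambda I)^{-1}e_{ij}$, and that the scores sum to $\mathcal O(n)$. Draw $\mathcal O(n\ln(2n/\eta))$ independent edges with probabilities proportional to the scores, and reweight them to obtain an unbiased estimate $L'$ of $L$. Then $L'+\lambda I\approx_2L+\lambda I$.

**(T4) Trapezoidal rule** [16, Theorem 5.1]. Let $\varphi$ be analytic in the strip $|\operatorname{Im}t|<\alpha$ and tend to zero uniformly there as $|t|\to\infty$. Suppose that $|\varphi|$ has integral at most $M$ on every horizontal line in the strip. Then, for $B>0$,
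$$\Big|\frac1B\sum_{t\in\mathbb Z/B}\varphi(t)-\int_{\mathbb R}\varphi\Big|\le\frac{2M}{e^{2\pi\alpha B}-1}.$$

## III. Logistic Layering

Let $\sigma(t)=1/(1+e^{-t})$. For a vector $y\in\mathbb R^E$ of *offsets*, put

$$z_j(t)=\sigma(y_j-t),\qquad q_j(t)=-z_j'(t)=z_j(t)(1-z_j(t)),$$

and define

$$X_j(y)=\int_{\mathbb R}q_j(t)\,\partial_j\bar r(z(t))\,dt,\qquad 
\Psi(y)=\int_{\mathbb R}\big[\bar r(z(t))-r(E)\sigma(-t)\big]dt.$$

The integrands and their derivatives in $y$ decay exponentially in $|t|$, locally uniformly in $y$. Thus $\Psi$ is smooth and $\nabla\Psi=X$.

These rates have an operational meaning. User $j$ places the fraction $q_j(t)dt$ of its power in a layer at position $t$. The receiver decodes the layers in increasing order of $t$, treating the undecoded fractions $z(t)$ as noise. Then $X_j(y)$ is the rate of user $j$ in the limit of thin layers.

**Lemma 3.1:** For every $y$, the vector $X(y)$ is a base of $r$.

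*Proof.* Let $z^S(t)$ agree with $z(t)$ on $S$ and vanish elsewhere. By the monotonicity of (2),

$$\sum_{j\in S}X_j(y)\le\int\sum_{j\in S}q_j(t)\,\partial_j\bar r(z^S(t))\,dt=-\int\frac{d}{dt}\bar r(z^S(t))\,dt=r(S).$$

Equality holds for $S=E$, and $X(y)\ge0$ by (2). ■

A gap among the offsets gives an almost tight set.

**Lemma 3.2:** Suppose that $|y_j-c|\ge g>0$ for all $j$, and let $T=\{j:y_j>c\}$. Then $\sum_{j\in T}X_j(y)\ge r(T)-Pe^{-g}$.

*Proof.* Since $1-z_j(c)\le e^{-g}$ for $j\in T$, equation (2) gives

$$\int_c^\infty\sum_{j\in E}q_j(t)\,\partial_j\bar r(z(t))\,dt=\bar r(z(c))\ge r(T)-e^{-g}p(T).$$

A user $j\notin T$ contributes at most $p_jz_j(c)\le p_je^{-g}$ to the left side. A user $j\in T$ contributes at most $X_j(y)$. ■

We next compute the Hessian. For each block $k$, let $G_k(t)$ be the matrix indexed by its streams with entries

$$G_k(t)_{ss'}=\sqrt{q_{j(s)}(t)\,q_{j(s')}(t)}\;h_s^*W_k(z(t))h_{s'}.$$

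Let $L(y,t)$ be the Laplacian on $E$ in which each unordered pair of streams $s,s'$ of a block $k$ joins $j(s)$ and $j(s')$ by an edge of weight $\gamma_k|G_k(t)_{ss'}|^2$. Loops are ignored.

**Lemma 3.3:** $\nabla^2\Psi(y)=\int L(y,t)\,dt$. In particular, $\Psi$ is convex and $\|\nabla^2\Psi(y)\|\le P^2$.

*Proof.* For $i\ne j$, differentiating (2) gives

$$\frac{\partial X_j}{\partial y_i}=-\int\sum_k\gamma_k\sum_{j(s)=j,\ j(s')=i}|G_k(t)_{ss'}|^2\,dt.$$

So the off-diagonal entries agree. Adding a constant to all offsets does not change $X$. Hence the rows of the Hessian sum to zero, and the diagonal entries agree too. Finally, the total weight joining $i$ and $j$ is at most $p_ip_j\int q_iq_j\le p_ip_j/4$, which gives the norm bound. ■

Individual edge weights are not stable: an entry $h_s^*W_kh_{s'}$ can pass through zero when a third user moves. The Laplacian as a whole is stable nevertheless.

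**Theorem 3.4:** Let $y,v\in\mathbb R^E$ and $c=\exp(6\|v\|_\infty)$. Then $L(y+v,t)\approx_cL(y,t)$ for every $t$. Consequently $\nabla^2\Psi(y+v)\approx_c\nabla^2\Psi(y)$.

*Proof.* It suffices to treat one block, with $\gamma_k=1$. For $\xi\in\mathbb R^E$, let $D_\xi$ be the diagonal matrix indexed by the streams, with entries $\xi_{j(s)}$. Fix $\xi$ and $t$, and put $C=GD_\xi-D_\xi G$. Then

$$\xi^TL(y,t)\xi=\tfrac12\|C\|_F^2.$$

The nonzero eigenvalues of $G$ are those of $W^{1/2}\big(\sum_sq_{j(s)}h_sh_s^*\big)W^{1/2}$. Since $q_j\le z_j$, we have $\|G\|\le1$.

Let a dot denote differentiation along the segment from $y$ to $y+v$. Then $\dot z_j=q_jv_j$, and the logarithmic derivative of $\sqrt{q_j}$ is $\beta_j=(1-2z_j)v_j/2$. From $\dot W=-W\dot MW$ we obtain

$$\dot G=D_\beta G+GD_\beta-GD_vG.$$

Diagonal matrices commute, so

$$\dot C=D_\beta C+CD_\beta-CD_vG-GD_vC.$$

As $\|\beta\|_\infty\le\|v\|_\infty/2$ and $\|G\|\le1$, this gives $\|\dot C\|_F\le3\|v\|_\infty\|C\|_F$. The derivative of $\|C\|_F^2$ is therefore at most $6\|v\|_\infty\|C\|_F^2$ in absolute value. Grönwall's inequality completes the proof. ■

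The constant $6$ depends on neither the number of antennas nor the signal to noise ratio.

## IV. Minimizing A Rank-Modulus Difference

In this section we are given $u\in[0,P]^E$ and $\delta\in(0,1)$, and we compute a $\delta$-minimizer of $r-u$. Here $\widetilde{\mathcal O}$ also hides logarithms of the accuracy parameters in each statement.

### A. Evaluating The Derivatives

The Hessian may have $\Theta(n^2)$ nonzero entries, so we approximate it without forming it.

**Lemma 4.1:** Given $y\in\mathbb R^E$ and $\mu,\nu\in(0,1)$, in $\widetilde{\mathcal O}(md^2)$ time one can compute:

1) a vector $\widetilde X$ with $\|\widetilde X-X(y)\|_1\le\nu$;
2) a Laplacian $L'$ with $\widetilde{\mathcal O}(n)$ edges such that $L'+\mu I\approx_{11}\nabla^2\Psi(y)+\mu I$ with probability at least $1-\eta$.

*Proof.* Let $B=6+\ln\big(24P^3/(\mu\nu)\big)$.

*Discretization.* Suppose that $|\operatorname{Im}t|<\pi/2$, and put $\upsilon=e^{t-y_j}$. Then $\operatorname{Re}\upsilon>0$. So $z_j=1/(1+\upsilon)$ has positive real part, and $|q_j|\le|\upsilon|/(1+|\upsilon|^2)$. The Hermitian part of each $M_k(z(t))$ is at least $I$, and hence $\|W_k(z(t))\|\le1$. Thus (T4) applies to the integrand of $X_j$, with $\alpha=\pi/2$ and $M=\pi p_j/2$. Replacing the integral by the grid sum changes $X_j$ by at most $p_je^{-B}$.

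Shifting $t$ is equivalent to shifting all offsets in the opposite direction. Since $B\ge6$, Theorem 3.4 gives

$$L^B:=\frac1B\sum_{t\in\mathbb Z/B}L(y,t)\approx_e\nabla^2\Psi(y).$$

*Truncation.* Call user $j$ and its streams *active* at $t$ if $|y_j-t|\le B$. For each inactive user, replace $q_j(t)$ by $0$ and round $z_j(t)$ to $0$ or $1$. This changes each $W_k$ by at most $Pe^{-B}$ in norm. Denote the results by $\widetilde W_k(t)$, $\widetilde X$ and $\widetilde L$.

We have $\frac1B\sum_tq_j(t)\le2$, and the grid points where $j$ is inactive contribute at most $4e^{-B}$ to this sum. Therefore

$$\|\widetilde X-X(y)\|_1\le P(1+4+2P)e^{-B}\le\nu.$$

Similarly, the weight joining $i$ and $j$ changes by at most $p_ip_j(8+4P)e^{-B}$. So $\|\widetilde L-L^B\|\le12P^3e^{-B}\le\mu/2$, which implies $\widetilde L+\mu I\approx_2L^B+\mu I$. Also, $\|\widetilde L\|\le P^2$.

Each stream is active at $\mathcal O(B^2)$ grid points. In each block, sort the streams by offset and visit, in decreasing order, the grid points at which some stream is active. Maintain by rank-one updates the inverse of $N_k$ plus the terms rounded to $1$. At each grid point, copy this inverse and add the active streams by further rank-one updates. This yields all $\widetilde W_k(t)$, and then $\widetilde X$, in $\widetilde{\mathcal O}(md^2)$ time.

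*Sampling edges.* The multigraph of $\widetilde L$ is a union of cliques, one for each block $k$ and visited grid point $t$. The members of a clique are the active streams, and the total number of members is $\mathcal O(mB^2)$. Within a clique, the weight of $ss'$ is $|\alpha_s^*\beta_{s'}|^2$, where

$$\alpha_s=\sqrt{\gamma_kq_{j(s)}(t)/B}\;\widetilde W_k(t)h_s,\qquad\beta_s=\sqrt{q_{j(s)}(t)}\;h_s.$$

Suppose that we are given points $\zeta_j$ of polylogarithmic dimension. We want to draw pairs with probability proportional to

$$|\alpha_s^*\beta_{s'}|^2\,\|\zeta_{j(s)}-\zeta_{j(s')}\|^2.\tag{3}$$

For each clique, store the prefix sums of the matrices $\beta_{s'}\beta_{s'}^*$, weighted by $1$, by each coordinate of $\zeta_{j(s')}$, and by $\|\zeta_{j(s')}\|^2$. After expanding the squared distance, the sum of (3) for a fixed $s$ over any prefix of members $s'$ can be evaluated in $\widetilde{\mathcal O}(d^2)$ time. We compute all row totals, draw a row in proportion to its total, and draw $s'$ by binary search. The preparation takes $\widetilde{\mathcal O}(md^2)$ time, and each draw takes $\widetilde{\mathcal O}(d^2)$ time.

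*Sparsification.* Start with the least $\lambda=2^i\mu$ that is at least $P^2$. Then $\lambda I\approx_2\widetilde L+\lambda I$. We halve $\lambda$ repeatedly until it equals $\mu$.

Suppose that a sparse matrix $A\approx_2\widetilde L+2\lambda I$ is available. Then

$$\tfrac14(\widetilde L+\lambda I)^{-1}\preceq A^{-1}\preceq2(\widetilde L+\lambda I)^{-1}.$$

Apply (T2) to $A$, and give each edge the score equal to $8$ times (3). These scores satisfy the lower bound in (T3). Their sum is at most $32\operatorname{tr}\big(\widetilde L(\widetilde L+\lambda I)^{-1}\big)\le32n$. So $\widetilde{\mathcal O}(n)$ draws give a Laplacian $L'$ with $L'+\lambda I\approx_2\widetilde L+\lambda I$.

There are $\mathcal O(\ln(2P/\mu))$ rounds. The final approximation factor relative to $\nabla^2\Psi(y)+\mu I$ is $4e<11$. ■

### B. Newton Steps

Put

$$g=\ln(4nP/\delta),\qquad R=(2n+2)(g+1),\qquad\mu=\delta/(2nR),$$

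and consider

$$\Phi(y)=\Psi(y)-u^Ty+\sum_{j\in E}\chi(y_j),\qquad\chi(t)=e^{t-R}+e^{-t-R}+\frac\mu2t^2.$$

The function $\chi$ places soft walls near $\pm R$. The function $\Phi$ is $\mu$-strongly convex, and we denote its minimizer by $y^*$.

**Lemma 4.2:** In $\widetilde{\mathcal O}(nmd^2)$ time one can compute $y$ such that $\|y-y^*\|_2\le\delta/P^2$ with probability at least $1-\eta$.

*Proof.* We have $|X_j-u_j|\le P<e^R-1$. Hence $\partial_j\Phi>0$ whenever $y_j\ge2R$, and $\partial_j\Phi<0$ whenever $y_j\le-2R$. So $y^*$ lies in the cube $[-2R,2R]^E$, and clipping a vector to this cube never increases $\Phi$.

Start at $y=0$. At the current point, apply Lemma 4.1 with a parameter $\nu$ fixed below, and add the remaining derivatives of $\Phi$ exactly. This gives a vector $\widetilde g$ with $\|\widetilde g-\nabla\Phi(y)\|_1\le\nu$. It also gives a sparse matrix $A\approx_{11}\nabla^2\Phi(y)$, which is a Laplacian plus a positive diagonal.

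By Theorem 3.4 and $|\chi'''|\le\chi''$, the Hessian of $\Phi$ changes by a factor at most $e$ within $\ell_\infty$-distance $1/6$. Taylor's formula gives, for $\|v\|_\infty\le1/6$,

$$\tfrac1{60}v^TAv-\nu\le\Phi(y+v)-\Phi(y)-\widetilde g^Tv\le60\,v^TAv+\nu.\tag{4}$$

Apply (T1) to $Q(v)=\widetilde g^Tv+\frac1{60}v^TAv$ with $\rho=1/6$, and let $v$ be the result. Put $\tau=1/(3600\kappa)$. The next point is $y+\tau v$, clipped to the cube.

Write $\Delta=\Phi(y)-\Phi(y^*)$. The vector $v^\circ=(y^*-y)/(24R)$ has $\|v^\circ\|_\infty\le1/6$. By (4) and convexity,

$$Q(v^\circ)\le\Phi(y+v^\circ)-\Phi(y)+\nu\le-\frac{\Delta}{24R}+\nu.$$

Since $\|\tau v\|_\infty\le1/6$ and $60\tau\le1/60$, inequality (4) also gives

$$\Phi(y+\tau v)-\Phi(y)\le\tau Q(v)+\nu\le\frac\tau2Q(v^\circ)+\nu\le-\vartheta\Delta+2\nu,$$

where $\vartheta=\tau/(48R)$. Initially, $\Delta\le2R\|\nabla\Phi(0)\|_1\le2RnP$. After $i$ steps, therefore,

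$$\Delta\le2RnP\,e^{-\vartheta i}+2\nu/\vartheta.$$

Let $\Gamma=\mu\delta^2/(2P^4)$ and $\nu=\vartheta\Gamma/4$. After $\lceil\vartheta^{-1}\ln(4RnP/\Gamma)\rceil=\widetilde{\mathcal O}(n)$ steps we have $\Delta\le\Gamma$. Strong convexity then gives $\|y-y^*\|_2\le\delta/P^2$. Each step takes $\widetilde{\mathcal O}(md^2)$ time, and the failure probability is divided among the steps. ■

### C. Reading Off A Minimizer

Let $y$ be the output of Lemma 4.2. Divide $[-R/2,R/2]$ into $n+1$ equal intervals. One of them has no $y_j$ in its interior. Let $c$ be its midpoint, and put $T=\{j:y_j>c\}$. We call the whole procedure **Gap-Min**.

**Theorem 4.3:** **Gap-Min** runs in $\widetilde{\mathcal O}(nmd^2)$ time. With probability at least $1-\eta$, both of the following hold:

1) $T$ is a $\delta$-minimizer of $r-u$;
2) if $u$ is a subbase, then $X_j(y)\ge u_j-2\delta$ for all $j$.

*Proof.* Assume that the conclusion of Lemma 4.2 holds, and let $\bar x=X(y^*)$. Every $y_j$ is at distance at least $g+1$ from $c$, and $\|y-y^*\|_\infty\le1$. So every $y_j^*$ is at distance at least $g$ from $c$, on the same side as $y_j$. By Lemma 3.2,

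$$\bar x(T)\ge r(T)-\delta/4.\tag{5}$$

The optimality of $y^*$ means that $\bar x_j-u_j=-\chi'(y_j^*)$. The function $\chi'$ is odd and increasing, and

$$\chi'(R/2)\le e^{-R/2}+\mu R/2\le\delta/(2n).$$

Since $|c|\le R/2$, it follows that

$$\bar x_j-u_j\le\frac{\delta}{2n}\ \ (j\in T),\qquad\bar x_j-u_j\ge-\frac{\delta}{2n}\ \ (j\notin T).\tag{6}$$

For any $S\subseteq E$, Lemma 3.1, (6) and (5) give

$$r(S)-u(S)\ge(\bar x-u)(S)\ge(\bar x-u)(T)-\frac\delta2\ge r(T)-u(T)-\frac{3\delta}4.$$

This proves the first statement.

If $u$ is a subbase, (5) gives $(\bar x-u)(T)\ge-\delta/4$. Together with (6), this implies $\bar x_j\ge u_j-\delta$ for all $j$. By Lemma 3.3, $\|X(y)-\bar x\|_2\le\delta$, which proves the second statement. ■

## V. A Divide-And-Conquer Algorithm

The decomposing method can have recursion depth linear in $n$, which would cancel the gain of Theorem 4.3. We bisect a water level instead, and control the errors of the approximate minimizers.

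### A. Balanced Water Levels

Replace $b_j$ by $b_j\wedge P$, which does not change $\Omega'$. Put $c_j=w_j^{1/\theta}$ and $\Lambda=\max_jb_j/c_j$. The *demand* of user $j$ at level $\ell\in[0,1]$ is

$$u_j(\ell)=a_j\vee(b_j\wedge c_j\Lambda\ell).$$

It is non-decreasing and $P\omega$-Lipschitz, with $u_j(0)=a_j$ and $u_j(1)=b_j$.

For a vector $(\ell_j)\in[0,1]^E$ of levels, let $v_j=u_j(\ell_j)$. Its *lower sets* are the sets $\{j:\ell_j<c\}$ with $c\in(0,1]$. The levels are *$\beta$-balanced* if

- $v(S)\le r(S)+\beta$ for every $S\subseteq E$, and
- $v(T)\ge r(T)-\beta$ for every lower set $T$.

**Lemma 5.1:** There exist $0$-balanced levels, and their demand vector is $x^*$.

*Proof.* Start with all levels at $0$, where the demand is the subbase $a$. Raise the levels of the unfrozen users together. Whenever an unfrozen user lies in a tight set, freeze the union of all tight sets. Stop at level $1$ or when all users are frozen. The demand remains a subbase and every lower set is tight, so the levels are $0$-balanced.

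Now take any $0$-balanced levels, with demand $v$, and any $x\in\Omega'$. The set $T_0=\{j:\ell_j=0\}$ satisfies $a(T_0)=r(T_0)$, so $x$ and $v$ agree on $T_0$. For the other users, put $\pi_j=(\Lambda\ell_j)^{-\theta}$ if $\ell_j<1$, and $\pi_j=0$ if $\ell_j=1$. Then $v_j$ maximizes $f_j(t)-\pi_jt$ on $[a_j,b_j]$. Hence

$$\sum_{j\notin T_0}\big[f_j(x_j)-f_j(v_j)\big]\le\sum_{j\notin T_0}\pi_j(x_j-v_j).$$

The vector $\pi$ is a non-negative combination of indicator vectors of sets $T\setminus T_0$, where $T$ is a lower set. For each such set, $(x-v)(T\setminus T_0)=x(T)-r(T)\le0$. So $v$ is optimal. The optimum is unique by strict concavity. ■

**Lemma 5.2:** The demand vector $v$ of any $\beta$-balanced levels satisfies $\|v-x^*\|_\infty\le2\beta$.

*Proof.* Let $(\ell_j)$ and $(\ell_j')$ be $\beta$-balanced and $\beta'$-balanced, with demands $v$ and $v'$. Suppose that $v_i>v_i'$, so that $\ell_i>\ell_i'$. Put

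$$T=\{j:\ell_j<\ell_i\},\qquad T'=\{j:\ell_j'<\ell_i\},\qquad D=T'\setminus T.$$

Then $i\in D$, and $v_j\ge v_j'$ for all $j\in D$. Moreover,

$$v(D)=v(T\cup T')-v(T)\le r(T\cup T')-r(T)+2\beta,$$

$$v'(D)=v'(T')-v'(T\cap T')\ge r(T')-r(T\cap T')-2\beta'.$$

By submodularity, $v_i-v_i'\le v(D)-v'(D)\le2(\beta+\beta')$. The same bound holds with the roles exchanged. Now take $\beta'=0$ and apply Lemma 5.1. ■

### B. Bisection

Write $F_\ell(S)=r(S)-\sum_{j\in S}u_j(\ell)$.

**Lemma 5.3:** Let $\ell^-\le\ell\le\ell^+$. Let $A\subseteq B$ be $\beta$-minimizers of $F_{\ell^-}$ and $F_{\ell^+}$ respectively. If $T$ is a $\delta$-minimizer of $F_\ell$ among the sets between $A$ and $B$, then $T$ is a $(2\beta+\delta)$-minimizer of $F_\ell$.

*Proof.* Take any $S\subseteq E$, and let $S'=S\cup A$. By submodularity and the monotonicity of the demands,

$$F_\ell(S')-F_\ell(S)\le F_\ell(A)-F_\ell(S\cap A)\le F_{\ell^-}(A)-F_{\ell^-}(S\cap A)\le\beta,$$

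$$F_\ell(S'\cap B)-F_\ell(S')\le F_\ell(B)-F_\ell(S'\cup B)\le F_{\ell^+}(B)-F_{\ell^+}(S'\cup B)\le\beta.$$

The set $S'\cap B$ lies between $A$ and $B$, and the lemma follows. ■

### C. Putting Together

Let $K=\lceil\log_2(8nP\omega/\varepsilon)\rceil$ and $\delta=\varepsilon/(2^{K+4}n)$. The algorithm **Layer-FRA** builds a chain of sets $T(\ell)$, indexed by the multiples of $2^{-K}$ in $[0,1]$.

**Initialization:** Set $T(0)=\emptyset$. Compute a $\delta$-minimizer $T(1)$ of $F_1$ by **Gap-Min**.

**Division:** Perform $K$ rounds. In each round, consider each pair of consecutive levels $\ell^-<\ell^+$ treated so far, with midpoint $\ell$. Contract $T(\ell^-)$, restrict to $T(\ell^+)\setminus T(\ell^-)$, and apply **Gap-Min** with the demands at level $\ell$. Let $T(\ell)$ be the union of $T(\ell^-)$ and the returned set. Pairs with $T(\ell^-)=T(\ell^+)$ need no computation and are not stored.

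**Output:** Write $T_i=T(i2^{-K})$ for $0\le i\le2^K$, and $T_{2^K+1}=E$. Give the level $i2^{-K}$ to each user in $D_i=T_{i+1}\setminus T_i$. With $v$ the resulting demand vector, return $x_j=a_j\vee(v_j-\varepsilon/2)$.

*Proof of Theorem 1.1.* There are at most $n(K+1)$ calls to **Gap-Min**. Allow each the failure probability $\eta/(n(K+1))$, and assume that all succeed.

Since $a$ is a subbase, $\emptyset$ minimizes $F_0$. By Lemma 5.3 and induction on the rounds, every $T(\ell)$ is a $\beta$-minimizer of $F_\ell$, where $\beta=2^{K+1}\delta=\varepsilon/(8n)$.

For any $S\subseteq E$, the approximate minimality of $T_i$ and submodularity give

$$v(S\cap D_i)\le r(T_i\cup(S\cap D_i))-r(T_i)+\beta\le r(S\cap T_{i+1})-r(S\cap T_i)+\beta.$$

At most $n$ of the sets $D_i$ are nonempty. Summing over them yields $v(S)\le r(S)+n\beta$.

For $i<2^K$, the approximate minimality of $T_{i+1}$ and the Lipschitz bound give

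$$r(T_{i+1})-r(T_i)\le v(D_i)+|D_i|P\omega2^{-K}+\beta.$$

Every lower set is some $T_i$ with $i\le2^K$. Summing again over nonempty sets shows that

$$v(T_i)\ge r(T_i)-nP\omega2^{-K}-n\beta\ge r(T_i)-\varepsilon/4.$$

The levels are therefore $(\varepsilon/4)$-balanced, and $\|v-x^*\|_\infty\le\varepsilon/2$ by Lemma 5.2. Hence $a\le x\le x^*$, and $x_j\ge x_j^*-\varepsilon$ for all $j$. In particular, $x\in\Omega'$.

It remains to bound the time. The subproblems of one round have disjoint sets of users and streams. Each needs the matrices $M_k(\mathbf 1_{T(\ell^-)})^{-1}$ only for the blocks in which it has a stream. One sweep along the chain produces all of them by rank-one updates in $\mathcal O(md^2)$ time. By Theorem 4.3, the calls of one round then take $\widetilde{\mathcal O}(nmd^2)$ time in total. Together with the initialization there are $K+1$ rounds. ■

The allocation also comes with a transmission scheme. Applying the second statement of Theorem 4.3 with $u=x$ and $\delta=\varepsilon/2$ gives the following.

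**Corollary 5.4:** Within the same time bound, one can compute offsets $y$ such that, with probability at least $1-\eta$, the logistic layering has limiting rates $X_j(y)\ge x_j^*-2\varepsilon$ for all $j$.

## VI. Conclusion

For fixed transmit covariances, fair rate allocation with box constraints over a Gaussian multi-access channel with $d$ receive antennas and $m$ streams can be solved to high accuracy in $\widetilde{\mathcal O}(nmd^2)$ randomized time. In particular, the quadratic dependence on the number of users does not require generalized symmetry.

We have not obtained a running time that is nearly linear in $n$ and polynomial in $d$. Each Newton step already takes nearly linear time. The remaining factor $n$ is the number of steps, which comes from the width that the offsets need in order to contain a gap.

## References

[1] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu, Decomposable submodular function minimization via maximum flow. *Proc. ICML*, 2021.

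[2] J. Cao and E. M. Yeh, Asymptotically optimal multiple-access communication via distributed rate splitting. *IEEE Trans. Information Theory* 53(1),2007.

[3] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu, Matrix scaling and balancing via box constrained Newton's method and interior point methods. *Proc. FOCS*, 2017. Full version: arXiv:1704.02310.

[4] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.

[5] D. S. Hochbaum, An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM* 48(4), 2001.

[6] S. Iwata and J. B. Orlin, A simple combinatorial algorithm for submodular function minimization. *Proc. SODA*, 2009.

[7] A. Jambulapati, J. Li, and K. Tian, Radial isotropic position via an implicit Newton's method. arXiv:2504.05687, 2025.

[8] H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong, An improved cutting plane method for convex optimization, convex-concave games, and its applications. *Proc. STOC*, 2020.

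[9] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford, Single pass spectral sparsification in dynamic streams. *Proc. FOCS*, 2014.

[10] Y. T. Lee, A. Sidford, and S. C. Wong, A faster cutting plane method and its implications for combinatorial and convex optimization. *Proc. FOCS*, 2015.

[11] M. A. Maddah-Ali, A. Mobasher, and A. K. Khandani, Fairness in multiuser systems with polymatroid capacity region. arXiv:cs/0606099, 2006.

[12] A. ParandehGheibi, A. Eryilmaz, A. Ozdaglar, and M. Médard, On resource allocation in fading multiple access channels: an efficient approximate projection approach. arXiv:0810.1234, 2008.

[13] B. Rimoldi and R. Urbanke, A rate-splitting approach to the Gaussian multiple-access channel. *IEEE Trans. Information Theory* 42(2), 1996.

[14] D. A. Spielman and N. Srivastava, Graph sparsification by effective resistances. *SIAM J. Computing* 40(6), 2011.

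[15] R. Tarjan, J. Ward, B. Zhang, Y. Zhou, and J. Mao, Balancing applied to maximum network flow problems. *Proc. ESA*, 2006.

[16] L. N. Trefethen and J. A. C. Weideman, The exponentially convergent trapezoidal rule. *SIAM Review* 56(3), 2014.

[17] J. A. Tropp, User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12(4), 2012.

[18] P.-J. Wan, Z. Wang, H. Yuan, J. Zhang, and X. Mao, Fair rate allocation over a generalized symmetric polymatroid with box constraints. *Proc. IEEE INFOCOM*, 2019.
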